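\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Direct Proof of the Upper Bound on the Lipschitz Constant\\ of Gaussian Random Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lipschitz constant of a deep neural network (DNN) limits how fast the functions it represents can vary. Zhou and Schoellig bounded its expectation, for Gaussian weights and 1-Lipschitz activations, by an explicit product over the layers. The difficulty of their theorem lies in a sharp estimate for the norm of a Gaussian matrix, which they quote and which is classically proved by comparing two Gaussian processes. In this work, we prove the theorem without such a comparison. We apply the real weight matrix to a random complex unit vector that is biased towards the directions the matrix stretches most. A single Gaussian integration by parts bounds the average squared stretch, and the mean of a truncated exponential variable bounds its distance from the maximum. The proof is self-contained and uses no auxiliary process, interpolation, discretization, or passage to a limit. It holds for all widths and depths, and it gives a slightly smaller bound, in mean square.
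\end{abstract}

\section{Introduction}

The Lipschitz constant of a DNN enters robustness certificates and stability conditions for feedback loops, so it is useful to know how it depends on the architecture. Zhou and Schoellig~\cite{zs} proposed it as a measure of expressiveness. Their main theorem~\cite[Theorem~2]{zs} says that a network with widths $n_0,\dots,n_{L+1}$, independent $\mathcal N(0,\sigma_w^2)$ weights, and 1-Lipschitz activations has expected Lipschitz constant at most $\prod_l\sigma_w(\sqrt{n_l}+\sqrt{n_{l-1}})$. Finer estimates for the special case of ReLU networks followed in~\cite{geuchen,dirksen}. The proof in~\cite{zs} multiplies, over the layers, the quoted inequality
\begin{equation}\label{eq:gordon}
\E\|\bG\|_2\le\sqrt m+\sqrt n
\end{equation}
for an $m\times n$ standard Gaussian matrix $\bG$. This inequality cannot be bypassed, because the network theorem implies it in turn (Sec.~\ref{sec:discussion}).

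Inequality~\eqref{eq:gordon} is usually attributed to Gordon~\cite{gordon}. The simplest proof known to us derives it from the Sudakov--Fernique comparison inequality; see \cite[Theorem~II.13]{ds} or \cite[Sec.~7.3]{vershynin}. The comparison inequality is itself proved by interpolating between two Gaussian processes, as in the short argument of Chatterjee~\cite{chatterjee}. Other approaches to the norm give asymptotic statements or leave error terms. These include moment counting~\cite{geman}, bidiagonalization~\cite{silverstein}, spherical averages of the moment generating function~\cite{liu}, and operators on Fock space~\cite{fock}. Closest in method to this work is that of Bahmani~\cite{bahmani}, who integrates by parts in the Gibbs state $e^{\beta X}/\tr e^{\beta X}$. His result covers general Gaussian matrices $X$, but loses an unbounded factor for the Gaussian orthogonal ensemble.

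In this work, we obtain~\eqref{eq:gordon} with no loss from a single Gibbs measure on the unit sphere of $\C^n$. The individual tools are known. The measure and its polar coordinates are those of Kent's complex Bingham distribution~\cite{kent}. Computing a mean energy by Gaussian integration by parts is routine in spin glass theory~\cite{talagrand}. The two inequalities in Lemma~\ref{lem:simplex} are special cases of an annealing estimate of Kalai and Vempala~\cite{kv} and of a moment inequality for log-concave densities~\cite{kpb}; we prove both in a few lines. Our contribution is the observation that, for a \emph{real} matrix and a \emph{complex} test vector, these facts combine to give the sharp constant in every dimension. We have not found this argument in the literature.

\section{Preliminaries}

The networks of~\cite{zs} are the maps $f:\mathcal X\subseteq\R^{n_0}\to\R^{n_{L+1}}$ given by
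\begin{equation}\label{eq:dnn}
\mathbf h_0=\bx,\qquad
\mathbf h_l=\boldsymbol\sigma(\bW_l\mathbf h_{l-1}+\mathbf b_l)\quad(1\le l\le L),\qquad
f(\bx)=\bW_{L+1}\mathbf h_L+\mathbf b_{L+1}.
\end{equation}
Here $\bW_l\in\R^{n_l\times n_{l-1}}$, the biases $\mathbf b_l$ are arbitrary, and $\boldsymbol\sigma$ applies a 1-Lipschitz function to each coordinate. We write $\rho(f)$ for the Lipschitz constant of $f$ in the Euclidean norm $\|\cdot\|$. The spectral and Frobenius norms of a matrix are $\|\cdot\|_2$ and $\|\cdot\|_F$.

We use two elementary facts.
\begin{itemize}
\item \textit{Integration by parts.} If $\mathbf g$ is a standard Gaussian vector and $\varphi$ is smooth, with $\varphi$ and $\nabla\varphi$ of polynomial growth, then $\E[g_k\varphi(\mathbf g)]=\E[\partial_k\varphi(\mathbf g)]$.
\item \textit{Polar coordinates.} Write the coordinates of a uniform unit vector in $\C^n$ as $\sqrt{t_j}\,e^{\mathrm i\theta_j}$. Then $t$ is uniform on the simplex $\Delta=\{t_j\ge0,\ \sum_jt_j=1\}$, and the phases $\theta_j$ are uniform and independent of each other and of $t$. To see this, normalize a standard complex Gaussian vector, whose squared moduli are i.i.d.\ exponential variables.
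\end{itemize}

\section{Upper Bound on the Lipschitz Constant}\label{sec:main}

This section states the results and explains the idea. Complete proofs are in App.~\ref{app:proofs}.

\subsection{Reduction to the Weight Matrices}

Neither a bias nor the activation increases distances, so every network~\eqref{eq:dnn} satisfies
\begin{equation}\label{eq:product}
\rho(f)\le\prod_{l=1}^{L+1}\|\bW_l\|_2 .
\end{equation}
This step is the same as in~\cite{zs}. It remains to estimate one factor.

\subsection{Estimate Based on a Complex Test Vector}

\begin{theorem}[Spectral Norm of a Gaussian Matrix]\label{thm:matrix}
Let $m,n\ge1$, and let $\bG\in\R^{m\times n}$ have independent $\mathcal N(0,1)$ entries. Then
\[
\E\|\bG\|_2^2\le\big(\sqrt m+\sqrt{n-1}\big)^2 .
\]
\end{theorem}

The idea is to fix $0<\beta<1$ and, given $\bG$, draw a unit vector $\bz\in\C^n$ with density proportional to $e^{\beta\|\bG\bz\|^2}$. With $\av{\cdot}$ denoting the average over $\bz$, we show that
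\[
\|\bG\|_2^2\le\av{\|\bG\bz\|^2}+\frac{n-1}{\beta}
\qquad\text{and}\qquad
\E\av{\|\bG\bz\|^2}\le\frac{m}{1-\beta}.
\]
The best choice of $\beta$ gives Theorem~\ref{thm:matrix}. Together with~\eqref{eq:product}, this yields the theorem of Zhou and Schoellig in a slightly stronger form.

\begin{theorem}[Lipschitz Constant of a DNN with Gaussian Weights]\label{thm:dnn}
If all weights of the network~\eqref{eq:dnn} are independent $\mathcal N(0,\sigma_w^2)$ variables, then
\[
\E\rho(f)\le\big(\E\rho(f)^2\big)^{1/2}
\le\prod_{l=1}^{L+1}\sigma_w\big(\sqrt{n_l}+\sqrt{n_{l-1}-1}\big)
\le\prod_{l=1}^{L+1}\sigma_w\big(\sqrt{n_l}+\sqrt{n_{l-1}}\big).
\]
\end{theorem}

\subsection{Differences from the Comparison Proof}

Once the Sudakov--Fernique inequality is granted, \eqref{eq:gordon} follows quickly, but the work then sits inside that inequality. Written out in full, the argument of~\cite{vershynin,chatterjee} has the following steps. One introduces a second Gaussian process on a product of two spheres, and checks that its increments dominate those of $\mathbf u^T\bG\bv$. One restricts both processes to finite sets and smooths the maximum. One joins the processes by a path, differentiates along it, and integrates by parts to find the sign of the derivative. Finally, one removes the smoothing and the restriction by taking limits.

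Our proof keeps the exponential weight and the integration by parts, and it is simpler in two respects.
\begin{itemize}
\item \textit{Only the given matrix appears.} There is no second process to find, no increment inequality, and no interpolation. Integration by parts leads directly to $U\le m+\beta U$ for the single number $U=\E\av{\|\bG\bz\|^2}$.
\item \textit{No approximation has to be removed.} We use one explicit value of $\beta$. The cost $(n-1)/\beta$ of replacing the maximum by an average is itself a part of the sharp bound.
\end{itemize}
In exchange, we diagonalize $\bG^T\bG$ and prove Lemma~\ref{lem:simplex}, which needs only calculus. The comparison method remains the more general tool, since it applies to index sets other than spheres.

\section{Examples}

Two exactly solvable cases serve as checks. For $n=1$, we have $\E\|\bG\|_2^2=m$, so Theorem~\ref{thm:matrix} is an equality. For $m=n=2$, the exact value is $2+\pi/2\approx3.57$; Theorem~\ref{thm:matrix} gives $5.83$, and the square of the bound in~\eqref{eq:gordon} is $8$. In large dimensions, $(\sqrt m+\sqrt{n-1})^2$ is the centering constant in Johnstone's limit theorem for the largest eigenvalue of a real Wishart matrix~\cite{johnstone}.

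\section{Discussion on the Matrix Bound and the Complex Sphere}\label{sec:discussion}

Any proof of \cite[Theorem~2]{zs} also proves~\eqref{eq:gordon}, even if at least one hidden layer is required. Take $L=1$, $\sigma_w=1$, $\mathcal X=\R^{n_0}$, and the identity activation, so that $\rho(f)=\|\bW_2\bW_1\|_2$. As $n_2\to\infty$, we have $\bW_2^T\bW_2/n_2\to\mathbf I$ almost surely. Dividing the network bound by $\sqrt{n_2}$ and applying Fatou's lemma gives $\E\|\bW_1\|_2\le\sqrt{n_1}+\sqrt{n_0}$.

We use a complex test vector because its squared moduli are uniform on the simplex. For a real vector their density is proportional to $\prod_jt_j^{-1/2}$, and the truncation argument of Lemma~\ref{lem:simplex}(a) breaks down. Pairing a complex vector with a real matrix produces one extra term in~\eqref{eq:row}, namely $\av{t_j^2}-2\av{t_j}^2$. Lemma~\ref{lem:simplex}(b) says exactly that this term is nonpositive.

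\section{Conclusion}

We gave a self-contained proof of the upper bound in~\cite{zs} on the expected Lipschitz constant of a Gaussian random DNN, for every architecture and every 1-Lipschitz activation. One integration by parts and two inequalities on the simplex take the place of Gaussian comparison, and they also bound the second moment.

\appendix
\section{Proofs of the Results in Sec.~\ref{sec:main}}\label{app:proofs}

\subsection{Two Inequalities on the Simplex}

\begin{lemma}[Exponential Weights on the Simplex]\label{lem:simplex}
Let $n\ge2$, $\beta>0$, and $\lambda_1\ge\dots\ge\lambda_n$. Put $H=\sum_j\lambda_jt_j$, and let $\av{\cdot}$ be the average over $t\in\Delta$ with density proportional to $e^{\beta H}$. Then
\[
\text{\rm(a)}\quad\lambda_1\le\av H+\frac{n-1}{\beta},
\qquad\qquad
\text{\rm(b)}\quad\av{t_j^2}\le2\av{t_j}^2\quad\text{for every }j.
\]
\end{lemma}

\begin{proof}
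(a) Eliminate $t_1$ and set $a_k=\beta(\lambda_1-\lambda_k)\ge0$. The nonnegative variables $t_2,\dots,t_n$ have density proportional to $\prod_{k\ge2}e^{-a_kt_k}$ on $\{t_2+\dots+t_n\le1\}$. If $a_k>0$, then, given the other $n-2$ variables, $t_k$ is an exponential variable of mean $1/a_k$ conditioned to lie below a threshold. Hence $a_k\av{t_k}\le1$, which is also true if $a_k=0$. Summing over $k\ge2$ gives $\beta(\lambda_1-\av H)\le n-1$.

(b) Let $u$ be continuous on $[0,\infty)$, and positive and log-concave on $(0,\infty)$. For any $c\in\R$, the function $w(r)=\int_0^re^{cs}u(r-s)\,ds$ has the same properties. Indeed, $u(r-s)/u(r)$ is nondecreasing in $r>s$, so $w/u$ is nondecreasing, and therefore $w'/w=c+u/w$ is nonincreasing.

Start from $u(r)=r^2$ and apply this operation with $c_k=\beta(\lambda_k-\lambda_j)$ for each $k\ne j$. The result is the log-concave function
\[
F(r)=\int_{[0,\infty)^{n-1}}\Big(r-\sum_{k\ne j}t_k\Big)_+^2\,\exp\Big(\sum_{k\ne j}c_kt_k\Big)\prod_{k\ne j}dt_k ,
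\]
where $x_+=\max(x,0)$. On $\Delta$ we have $1-\sum_{k\ne j}t_k=t_j$ and $\sum_{k\ne j}c_kt_k=\beta(H-\lambda_j)$. Thus $\big(F(1),F'(1),F''(1)\big)$ is a positive multiple of $\big(\av{t_j^2},2\av{t_j},2\big)$, and (b) is the inequality $FF''\le(F')^2$ at $r=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:matrix}: Spectral Norm of a Gaussian Matrix}

\begin{proof}
For $n=1$ both sides equal $m$, so let $n\ge2$ and fix $0<\beta<1$. Put $H=\|\bG\bz\|^2$. For fixed $\bG$, let $\av{\cdot}$ and $\Var$ be the mean and variance over unit vectors $\bz\in\C^n$ with density proportional to $e^{\beta H}$.

\smallskip\noindent\textit{Integration by parts.}
The real symmetric matrix $\bP=\operatorname{Re}(\bz\bz^*)$ has trace $1$. We have $H=\sum_{i,k}G_{ik}(\bG\bP)_{ik}$ and $\partial H/\partial G_{ik}=2(\bG\bP)_{ik}$, so the quotient rule gives
\[
\frac{\partial}{\partial G_{ik}}\av{(\bG\bP)_{ik}}=\av{P_{kk}}+2\beta\Var\big((\bG\bP)_{ik}\big).
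\]
Since $\bP$ is bounded, the smooth function $\av{\bG\bP}$ and its first derivatives grow at most quadratically in $\bG$. Integrating by parts and summing over $i,k$, we obtain
\begin{equation}\label{eq:ibp}
\E\av H=m+2\beta\,\E V,
\qquad\text{where}\quad
V=\big\langle\|\bG(\bP-\av{\bP})\|_F^2\big\rangle .
\end{equation}

\noindent\textit{The variance term.}
Fix $\bG$, and take a real orthonormal eigenbasis $\bv_1,\dots,\bv_n$ of $\bG^T\bG$, with eigenvalues $\|\bG\|_2^2=\lambda_1\ge\dots\ge\lambda_n\ge0$. Write $\bv_j^T\bz=\sqrt{t_j}\,e^{\mathrm i\theta_j}$. Then $H=\sum_j\lambda_jt_j$ does not involve the phases. Hence $t$ has the law of Lemma~\ref{lem:simplex}, and the phases remain uniform and independent of each other and of $t$. In this basis,
\[
V=\sum_j\lambda_j\sum_k\Var(\bv_j^T\bP\bv_k),
\qquad
\bv_j^T\bP\bv_k=\sqrt{t_jt_k}\,\cos(\theta_j-\theta_k).
\]
For $k\ne j$, this entry has mean $0$ and variance $\av{t_jt_k}/2$. Using $\sum_{k\ne j}t_k=1-t_j$ and then Lemma~\ref{lem:simplex}(b),
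\begin{equation}\label{eq:row}
2\sum_k\Var(\bv_j^T\bP\bv_k)
=2\Var(t_j)+\av{t_j(1-t_j)}
=\av{t_j}+\av{t_j^2}-2\av{t_j}^2
\le\av{t_j}.
\end{equation}
Multiplying by $\lambda_j\ge0$ and summing gives $2V\le\av H$.

\smallskip\noindent\textit{Choice of $\beta$.}
Equation~\eqref{eq:ibp} now gives $\E\av H\le m+\beta\,\E\av H$. The mean $\E\av H$ is finite because $H\le\|\bG\|_F^2$, so $\E\av H\le m/(1-\beta)$. By Lemma~\ref{lem:simplex}(a),
\[
\E\|\bG\|_2^2\le\frac{m}{1-\beta}+\frac{n-1}{\beta}.
\]
For $\beta=\sqrt{n-1}/(\sqrt m+\sqrt{n-1})$, the right-hand side equals $(\sqrt m+\sqrt{n-1})^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dnn}: Lipschitz Constant of a DNN with Gaussian Weights}

\begin{proof}
Each $\bW_l$ is $\sigma_w$ times a standard Gaussian $n_l\times n_{l-1}$ matrix. By~\eqref{eq:product}, the independence of the layers, and Theorem~\ref{thm:matrix},
\[
\big(\E\rho(f)\big)^2\le\E\rho(f)^2\le\prod_{l=1}^{L+1}\E\|\bW_l\|_2^2
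\le\prod_{l=1}^{L+1}\sigma_w^2\big(\sqrt{n_l}+\sqrt{n_{l-1}-1}\big)^2 .
\]
Taking square roots completes the proof.
\end{proof}

\end{document}
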